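# Nonparametric Sparsity without Irrepresentable Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosasco, Villa, Mosci, Santoro and Verri select variables by kernel least squares with the penalty $\tau(2\sum_a\|\partial_af\|_n+\nu\|f\|_{\mathcal H}^2)$. They prove that relevant variables are retained and leave open whether irrelevant ones are discarded. By analogy with the lasso, one expects this to require an irrepresentable condition on the inputs. We show that it does not. Every $C^2$ kernel has an arbitrarily small perturbation for which the estimator, suitably tuned, selects exactly the relevant variables, however strongly the inputs are correlated. A matching lower bound holds for every kernel whose space contains the linear functions. Together these give a sharp threshold: for $1/n\lesssim\nu_n\lesssim1$, such unrestricted selection consistency is attainable if and only if $\sqrt n\,\nu_n\to0$.

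## 1 Introduction

A regression function of many variables often depends on only a few of them. Rosasco et al. [1] proposed to find these variables, without assuming a linear or additive model, by penalizing the empirical norms of the partial derivatives in a reproducing kernel Hilbert space (RKHS). The method solves a single convex problem. Their Theorem 5 shows that the selected set eventually contains every relevant variable. The converse inclusion is left open.

There is a standard reason to expect only a limited converse. For the linear kernel the method is the elastic net. Like the lasso, it selects an irrelevant variable that is too strongly correlated with the relevant ones. Assumptions excluding this are called irrepresentable conditions. They are usually avoided by thresholding, reweighting, or giving up convexity.

In this paper we determine how far the selection theorem of [1] can be improved while keeping the estimator and the definition of the selected set unchanged. We first construct kernels, independent of the sample size and of the distribution, for which both inclusions hold without any irrepresentable condition. We then prove that no choice of kernel containing the linear functions achieves this unless $n\nu_n(\tau_n+n^{-1/2})\to0$, and we show that the two results meet.

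Section 2 describes the setting and earlier work. Section 3 explains the construction and summarizes the results, which are stated in Sections 4 and 5. Section 6 discusses their limitations. Proofs are in the appendices.

## 2 Problem Setting and Previous Work

Let $\mathcal X=[-1/2,1/2]^d$ with $d\ge2$ fixed. We observe an i.i.d. sample $(x_i,y_i)_{i=1}^n$ from a law $\rho$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the $L^2(\rho_{\mathcal X})$ norm and $\|\cdot\|_n$ for its empirical version. Given a kernel $k$ with RKHS $\mathcal H$, the estimator of [1] is

$$
\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \|y-f\|_n^2+\tau\Big(2\sum_{a=1}^d\|\partial_af\|_n+\nu\|f\|_{\mathcal H}^2\Big).\tag{1}
$$

The parameters $\tau=\tau_n$ and $\nu=\nu_n$ are positive and deterministic, and we put $\lambda=\tau\nu$. The relevant and the selected variables are

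$$
R_\rho=\{a:\|\partial_af_\rho\|_\rho>0\},\qquad \hat R=\{a:\|\partial_a\hat f\|_n>0\}.
$$

**Linear and additive models.** Irrepresentable conditions are essentially necessary for consistent selection by the lasso [2], the elastic net [3], and the group lasso and multiple kernel learning [4].

Huang, Sun, Xiong and Yao [5] showed that, in linear models, they can be weakened by *variable splitting*. One imposes sparsity on an auxiliary vector tied quadratically to the parameter. For a design of full column rank, the irrepresentability constant tends to zero as the tie is loosened. The lava estimator [6] uses a related sum of sparse and dense vectors. Variable splitting is the closest precedent for our mechanism.

### 2.1 Nonparametric approaches

Consistent selection with kernels has been obtained by thresholding estimated derivatives [7], by adaptive or two-stage procedures [8, 9], and by nonconvex objectives [10]. None of these results concerns the set $\hat R$ produced by (1), and we know of no published proof of the converse inclusion for a universal kernel. Gregorová et al. [11] extend (1) and note that the effect of the RKHS norm on selection is not understood. Follain and Bach [12] regard the use of derivatives only at the sample points as a limitation. Our construction relies on this feature.

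We also borrow an idea from Haas et al. [13]. They add to a smooth kernel a spike, depending on $n$, that acts as a ridge on function values. Our perturbation acts on derivatives, and one perturbation serves all sample sizes.

## 3 Selection Beyond Irrepresentable Conditions

### 3.1 Rough kernels and sampled derivatives

Given a base kernel $k_0$, consider

$$
k(x,x')=k_0(x,x')+\sum_{a=1}^dW(x^a-x'^a),\qquad W(s)=\sum_{j\ge1}c_j\frac{\cos(2\pi L_js)}{(2\pi L_j)^2}.\tag{2}
$$

Here $L_1<L_2<\cdots$ are positive integers, and the $c_j>0$ are nonincreasing and summable. Each of $|W|,|W'|,|W''|$ is at most $\sum_jc_j$.

We first describe the effect of $W$ informally. The modes $j>n^3$ have negligible values, but their derivatives at different sample points are nearly orthogonal. Put

$$
\sigma_n^2=\sum_{j>n^3}c_j,\qquad t=\frac{\sigma_n^2}{n\nu}.\tag{3}
$$

These modes can change one sampled partial derivative by any $e\in\mathbb R^n$, at a cost of about $\|e\|_n^2/t$ in $\nu\|f\|_{\mathcal H}^2$. If the rest of $f$ has sampled derivative $z$, its effective penalty is

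$$
\min_e\ 2\|z-e\|_n+\|e\|_n^2/t .
$$

The minimizer is $e=z$ exactly when $\|z\|_n\le t$. So the kernel performs variable splitting, and the selection threshold $t$ is decoupled from the shrinkage $\tau$. Selection should succeed when $t$ dominates both the bias $\tau$ and the noise $n^{-1/2}$.

The difficulty is that the kernel is fixed. Every mode that is negligible at one sample size takes part in the fit at a later one, and the ridge $\lambda=o(1/n)$ is too small for the usual bounds to control it.

### 3.2 Main results

1. Every $C^2$ kernel has an arbitrarily small perturbation (2) for which, with suitable parameters, $\mathbb P(\hat R=R_\rho)\to1$. The input density needs some smoothness, but the strength of the dependence is unrestricted (Theorem 1).
2. If $n\nu_n(\tau_n+n^{-1/2})\not\to0$, every kernel whose space contains the linear functions fails on one of two explicit problems (Theorem 2).
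3. Consequently, the threshold for $\nu_n$ is $n^{-1/2}$. For a prescribed $\tau_n\gtrsim n^{-1/2}$, the threshold for $\tau_n\nu_n$ is $1/n$. Neither threshold has a logarithmic gap (Theorem 3).

## 4 Consistency for Variable Selection

### 4.1 Basic assumptions

All kernels satisfy the following condition, which on the cube implies the kernel assumptions of [1].

**[A1]** *The kernel is positive semidefinite and belongs to $C^2(\mathcal X\times\mathcal X)$.*

We call $\rho$ a *regular problem* if the next two conditions hold.

**[A2]** *The output is bounded and $f_\rho\in\mathcal H\cap C^2(\mathcal X)$.*

**[A3]** *The marginal has a Lipschitz density $p$ on $\mathcal X$ of one of two types.*

- *Type I: $p$ vanishes on $\partial\mathcal X$ and $\nabla\log p\in L^4(\rho_{\mathcal X})$.*
- *Type II: $p$ is bounded away from zero.*

No bound is placed on the constants in these conditions. Each type allows correlations arbitrarily close to one, and type I allows disconnected supports. Any two versions of $f_\rho$ in $\mathcal H$ agree on the open set $\{p>0\}$, so $R_\rho$ is the set defined in [1].

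We measure the size of a kernel in two ways. The first is the effective dimension

$$
\mathcal N_k(\lambda)=1+\sup\operatorname{tr}K(K+\lambda)^{-1},\qquad K=\big(k(x_i,x_j)/n\big)_{i,j\le n},
$$

with the supremum over all $n$ and all points. The second is the least $m=m_n\ge1$ such that every function in the unit ball of the RKHS $\mathcal H_0$ of $k_0$ is uniformly within $1/n$ of a polynomial of degree less than $m$ in each variable.

### 4.2 Selection properties

**Theorem 1.** *Let $k_0$ be any kernel, and suppose that*

$$
\liminf_n n\nu_n>0,\qquad n\tau_n\nu_n\to0,\qquad \frac{\nu_n}{\tau_n}\,\mathcal N_{k_0}(\tau_n\nu_n)\to0.\tag{4}
$$

*For every $\varepsilon>0$ there is a kernel (2) with $\sum_jc_j=\varepsilon$ such that, for every regular problem of type I,*

$$
\lim_{n\to\infty}\mathbb P(\hat R=R_\rho)=1,\qquad \|\hat f-f_\rho\|_\rho^2=O_P\Big(\frac{\log n}{(n\nu_n)^2}\Big).\tag{5}
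$$

*If also $n\tau_n\nu_n\,m_n^{3d}\to0$, the kernel can be chosen so that (5) holds for both types.*

Since $\mathcal H\supseteq\mathcal H_0$, the perturbation loses no target functions.

**Remark 1 (Parameter choices).** Let $\tau_n=n^{-\alpha}$ and $\nu_n=n^{-\beta}$.

- For every $k_0$, condition (4) holds when $\alpha=1/(d+2)$ and $1-\alpha<\beta\le1$.
- If $k_0$ is $C^\infty$, all the conditions hold when $\alpha<\beta\le1$ and $\alpha+\beta>1$. This covers polynomial kernels, $e^{\langle x,x'\rangle}$ and $\prod_a(1+e^{-(x^a-x'^a)^2})$. Taking $\alpha=1/2$ and $\beta$ near $1/2$ gives exact selection with a risk exponent arbitrarily close to the parametric one.

**Example 1.** The conclusion (5) holds for every regular problem of type I with $\tau_n=n^{-1/5}$, $\nu_n=n^{-9/10}$ and the universal kernel

$$
k(x,x')=e^{\langle x,x'\rangle}+\sum_{a=1}^d\sum_{L\ge3}\frac{\cos\big(2\pi L(x^a-x'^a)\big)}{4\pi^2L^3\log L\,(\log\log L)^2}.
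$$

## 5 Limits of Selection Consistency

### 5.1 A lower bound

Choose $\gamma\in\mathbb R^d$ with $\gamma_d\ne0$ and $B:=\sum_{b<d}|\gamma_b|>1$. Let $z^1,\dots,z^d$ be independent with density proportional to $(r^2-z^2)_+^4$, where $r=1/(2\|\gamma\|_1)$. Set

$$
x^b=z^b\quad(b<d),\qquad x^d=\sum_{b\le d}\gamma_bz^b .
$$

This is a compactly supported version of the usual lasso counterexample [2], and its density is of type I. For $d\ge3$, all variables have the same variance if we take $\|\gamma\|_2=1$.

We use two problems with this marginal.

- In $\rho_0$, the output is independent of $x$ and distributed as $z^1$.
- In $\rho_s$, for $s>0$, the output is $y=s\sum_{b<d}\gamma_bx^b$.

Variable $d$ is irrelevant in both.

**Theorem 2.** *Let $k$ be any kernel whose RKHS contains the linear functions. Suppose that $\tau_n\to0$, $\sup_n\nu_n<\infty$, and*

$$
\limsup_n\ n\nu_n(\tau_n+n^{-1/2})>0.
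$$

*Then $\limsup_n\mathbb P(d\in\hat R)=1$, either for $\rho_0$ or for every $\rho_s$ with $s>0$ sufficiently small.*

This covers the parameter choices analyzed in [1], where $\nu$ is fixed.

### 5.2 The threshold

Call $(k,\tau_n,\nu_n)$ *selection consistent* if $\mathcal H$ contains all polynomials and $\mathbb P(\hat R=R_\rho)\to1$ for every regular problem of either type.

**Theorem 3.** *Suppose that $\liminf_nn\nu_n>0$ and $\sup_n\nu_n<\infty$.*

*(a) There exist a kernel $k$ and a sequence $\tau_n\to0$ making $(k,\tau_n,\nu_n)$ selection consistent if and only if $\sqrt n\,\nu_n\to0$.*

*(b) Let $\tau_n\to0$ be given, with $\liminf_n\sqrt n\,\tau_n>0$. There exists a kernel $k$ making $(k,\tau_n,\nu_n)$ selection consistent if and only if $n\tau_n\nu_n\to0$.*

## 6 Discussion

The RKHS norm enters (1) as a stabilizer. Our results show that its weight also decides whether a kernel can remove the irrepresentable condition. Their scope is limited in three ways.

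- They are asymptotic, for fixed $d$ and fixed $\rho$. The convergence supplied by the proof is very slow, and we make no claim about practical performance.
- Discarded derivatives vanish at the sample points, as in the definition of $\hat R$, and need not vanish elsewhere. Refitting on $\hat R$, as in the experiments of [1], gives a function of the selected variables alone.
- We do not treat data-dependent parameters or $\nu_n=o(1/n)$. For a prescribed $\tau_n=o(n^{-1/2})$, we do not know whether the condition $\nu_n/\tau_n\to0$ implicit in (4) is necessary.

## Appendix A. Derivatives in RKHS and Basic Estimates

Let $\Phi:\mathcal X\to\mathcal F$ be a $C^1$ map into a Hilbert space with $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$. Under [A1], the canonical map into $\mathcal H$ is one such map [14]. For $\theta\in\mathcal F$ write $\theta(x)=\langle\theta,\Phi(x)\rangle$. The $\mathcal H$ norm of a function is the least norm of a vector representing it. Hence $\hat f$ is represented by the minimizer $\hat\theta$ of (1) over $\mathcal F$.

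Define $S\theta=(\theta(x_i))_i$, $D_a\theta=(\partial_a\theta(x_i))_i$ and $D=(D_a)_a$. We use the normalized inner product on $\mathbb R^n$, set $\|v\|_n^2=\sum_a\|v_a\|_n^2$ on $(\mathbb R^n)^d$, and identify functions with their sample values. Integration against the empirical and true marginals is denoted by $P_n$ and $P$. Thus $S^*u=P_n(u\Phi)$ and $D_a^*u=P_n(u\,\partial_a\Phi)$. Constants $c,C>0$ may depend on the kernel and the problem, but not on $n$.

Put $A=S^*S+\lambda$ and

$$
\|h\|_A^2=\|h\|_n^2+\lambda\|h\|^2,\qquad \|\xi\|_*=\|A^{-1/2}\xi\|=\sup_{\|h\|_A\le1}\langle\xi,h\rangle .
$$

Then $\|\xi\|_*\le\lambda^{-1/2}\|\xi\|$ and $\|S^*u\|_*\le\|u\|_n$.

Call $v$ a *subgradient at* $\theta$ if $\|v_a\|_n\le1$ and $\langle v_a,D_a\theta\rangle_n=\|D_a\theta\|_n$ for all $a$. Subgradients $v,v'$ at $\theta,\theta'$ satisfy $\langle v-v',D(\theta-\theta')\rangle_n\ge0$. The Euler equation of (1) is

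$$
A\hat\theta+\tau D^*v=S^*y\tag{6}
$$

for a subgradient $v$ at $\hat\theta$. In particular, $\|v_a\|_n<1$ implies $a\notin\hat R$.

**Lemma 1.** *Let $v^0$ be a subgradient at $\theta_0$, and put $\xi=S^*y-A\theta_0-\tau D^*v^0$. Then*

$$
\|\hat\theta-\theta_0\|_A^2+\tau^2\|D^*(v-v^0)\|_*^2\le\|\xi\|_*^2 .
$$

*Proof.* By (6), $\xi=A(\hat\theta-\theta_0)+\tau D^*(v-v^0)$. On expanding $\|\xi\|_*^2$, the cross term is $2\tau\langle v-v^0,D(\hat\theta-\theta_0)\rangle_n\ge0$. ∎

A centered empirical mean trivially has dual norm $O_P((n\lambda)^{-1/2})$. The next lemma improves on this. Let $\Pi=\Pi_n$ be a deterministic orthogonal projection on $\mathcal F$, let $\Pi^\perp=I-\Pi$, and let $\delta=\delta_n$ be the reciprocal of an integer. Define

$$
\eta_n=\sup_x\|\Pi^\perp\Phi(x)\|,\qquad \omega_n=\max_a\sup_{|x-x'|_\infty\le\delta}\|\Pi(\partial_a\Phi(x)-\partial_a\Phi(x'))\|,
$$

$$
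e_n=\omega_n+\delta^{1/4}+\delta^{-d-2}(\lambda^{1/2}+n^{-1/4}+\eta_n).
$$

**Lemma 2.** *Assume [A3]. Let $u\in L^4(\rho_{\mathcal X})$, and let $\Psi$ be $\Phi$ or $\Pi\partial_a\Phi$. Then*

$$
\|(P_n-P)(u\Psi)\|_*=O_P\big(e_n/\sqrt{n\lambda}\big).
$$

*Proof.* It suffices to bound $\langle(P_n-P)(u\Psi),h\rangle$ by $O_P(e_n/\sqrt n)$, uniformly over $\|h\|_A\le\sqrt\lambda$. Such $h$ satisfy $\|h\|\le1$ and

$$
\|h\|_\rho^2\le\lambda+\|(P_n-P)(\Phi\otimes\Phi)\|_{HS}=\lambda+O_P(n^{-1/2}).
$$

So $\|h\|_\rho$ and $\|\Pi h\|_\rho$ are at most some $r_n=O_P(\lambda^{1/2}+n^{-1/4}+\eta_n)$ that does not depend on $h$.

Partition $\mathcal X$ into cubes $Q$ of side $\delta$, and call $Q$ good if $p\ge\delta$ on $Q$. Since $p$ is Lipschitz, the other cubes have total probability at most $C\delta$. Let $\varphi_Q$ be a fixed smooth probability density, rescaled to have support inside $Q$. Define $\zeta(x)=\zeta_Q=\int\varphi_Q\Psi\,dx$ on each good cube, and $\zeta=0$ elsewhere.

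The norm of $\Psi-\zeta$ is at most $\omega_n+C\delta$ on good cubes and at most $C$ elsewhere. By Cauchy–Schwarz on the remaining cubes,

$$
\mathbb E\|(P_n-P)(u(\Psi-\zeta))\|^2\le C(\omega_n^2+\delta^{1/2})/n .
$$

On a good cube, $\|g\|_{L^2(Q)}\le\delta^{-1/2}\|g\|_\rho$ for every $g$. Integrating by parts when $\Psi=\Pi\partial_a\Phi$, we get $|\langle\zeta_Q,h\rangle|\le C\delta^{-(d+3)/2}r_n$. Also,

$$
\mathbb E\sum_Q|(P_n-P)(u1_Q)|\le\delta^{-d/2}\|u\|_\rho/\sqrt n .
$$

Therefore $\langle(P_n-P)(u\zeta),h\rangle=O_P(\delta^{-d-2}r_n/\sqrt n)$ uniformly in $h$. Adding the two parts proves the claim. ∎

**Lemma 3.** *For a marginal of type I and $u\in C^1(\mathcal X)$,*

$$
\|\Pi D_a^*u\|_*=O_P\big(1+\eta_n/\sqrt\lambda+e_n/\sqrt{n\lambda}\big).
$$

*Proof.* Let $w=-\partial_au-u\,\partial_a\log p\in L^4(\rho_{\mathcal X})$. Since $p$ vanishes on the boundary and $\nabla p=0$ almost everywhere on $\{p=0\}$, integration by parts gives $P(u\,\partial_a\Phi)=P(w\Phi)$. Hence

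$$
\Pi D_a^*u=S^*w-\Pi^\perp P(w\Phi)+(P_n-P)(u\,\Pi\partial_a\Phi)-(P_n-P)(w\Phi).
$$

The first two terms have dual norms at most $\|w\|_n$ and $\eta_n\|w\|_\rho/\sqrt\lambda$. Lemma 2 bounds the others. ∎

## Appendix B. Proofs of Section 4

For the kernel (2), take $\mathcal F=\mathcal H_0\oplus\ell^2$ and

$$
\Phi(x)=\Big(k_0(x,\cdot),\ \Big[\frac{\sqrt{c_j}}{2\pi L_j}\big(\cos2\pi L_jx^a,\ \sin2\pi L_jx^a\big)\Big]_{a,j}\Big).
$$

Let $\Pi^\perp$ project onto the coordinates with $j>n^3$. Since $L_j\ge j$, we have $\eta_n\le Cn^{-3}$. Set

$$
\delta_n=1/\lceil n^{1/(8d+16)}\rceil,\qquad J_n=\#\{j:L_j\le n\},\qquad\bar m_n=m_n+2J_n .
$$

We first give a sufficient condition for (5), and then construct a kernel satisfying it.

**Proposition 1.** *Suppose that $\liminf_nn\nu_n>0$ and*

$$
\omega_n^2+\frac1{\log n}+n\lambda+\frac\nu\tau\,\mathcal N_k(\lambda)=o(\sigma_n^2).\tag{7}
$$

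*Then (5) holds for every regular problem of type I. If also $n\lambda\bar m_n^{3d}=o(\sigma_n^2)$, it holds for type II.*

*Proof.* Write $\sigma=\sigma_n$ and let $t$ be as in (3), so that

$$
t\to0,\qquad \tau t=\frac{\tau^2\sigma^2}{n\lambda}.
$$

By (7), $\tau\ge\nu$ eventually. Hence $cn^{-2}\le\lambda\le1/n$ for large $n$. It follows that $\eta_n^2/\lambda\to0$ and $e_n^2=O(\omega_n^2+n^{-c})=o(\sigma^2)$.

*Step 1: the high modes.* The operator $G=D\Pi^\perp D^*$ is block diagonal. Its $a$th block has entries

$$
\frac1n\sum_{j>n^3}c_j\cos2\pi L_j(x_i^a-x_{i'}^a).
$$

The diagonal entries equal $\sigma^2/n$. For $i\ne i'$, boundedness of $p$ and orthogonality of the cosines bound the second moment of the sum by $C\sum_{j>n^3}c_j^2$. Since $c_j\le C/j$, this is at most $C\sigma^2/n^3$. In the Frobenius norm we obtain

$$
\mathbb E\Big\|\frac n{\sigma^2}G-I\Big\|_F^2\le\frac C{n\sigma^2}\to0.\tag{8}
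$$

We may therefore work on the event $\sigma^2/(2n)\le G\le2\sigma^2/n$.

For $u\in(\mathbb R^n)^d$, put $h=\Pi^\perp D^*u$. Then $\langle D^*u,h\rangle=\|h\|^2=\langle u,Gu\rangle_n$, and $\|h\|_A^2\le(\eta_n^2+\lambda)\|h\|^2\le2\lambda\|h\|^2$. Consequently,

$$
\tau^2\|D^*u\|_*^2\ge\frac{\tau t}4\|u\|_n^2\qquad\text{for all }u.\tag{9}
$$

*Step 2: the remaining modes.* We claim that, for each fixed $u\in C^1(\mathcal X)$,

$$
\tau^2\|\Pi D_a^*u\|_*^2=o_P(\tau t).\tag{10}
$$

For type I, Lemma 3 shows that the ratio of the left side to $\tau t$ is $O_P((n\lambda+e_n^2)/\sigma^2)=o_P(1)$.

For type II we use the following inequality [15, Theorem 2.3]. If $q(s)=\sum_{j=1}^ma_je^{i\mu_js}$ with real $\mu_j$, then on a unit interval $\|q\|_\infty\le(\pi m/2)\|q\|_{L^2}$.

Let $V$ be spanned by the polynomials of degree less than $m_n$ and by $\cos2\pi L_js$, $\sin2\pi L_js$ for $j\le J_n$. The inequality holds on $V$ with $m=\bar m_n$: replace $s$ in the polynomial part by $(e^{i\mu s}-1)/(i\mu)$ and let $\mu\to0$. Applying it in each variable gives $\|q\|_\infty\le C\bar m_n^d\|q\|_\rho$ on $V^{\otimes d}$.

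An $L^2(\rho_{\mathcal X})$-orthonormal basis $(q_l)$ of $V^{\otimes d}$ thus has at most $\bar m_n^d$ elements and satisfies $\sum_lq_l(x)^2\le C\bar m_n^{2d}$. Its empirical Gram matrix differs from the identity by at most $C\bar m_n^{3d}/n$ in mean squared Frobenius norm. This tends to zero because $n\lambda\ge c/n$. Hence $\|q\|_\rho\le2\|q\|_n$ on $V^{\otimes d}$ with probability tending to one.

Every $h\in\mathcal F$ is uniformly within $C\|h\|/n$ of $V^{\otimes d}$. On the same event, therefore,

$$
\|h\|_\infty\le C\bar m_n^d\big(\|h\|_n+\|h\|/n\big)\le C\bar m_n^d\|h\|_A .
$$

Integration by parts, including the boundary term, gives

$$
|P(u\,\partial_a(\Pi h))|\le C\|\Pi h\|_\infty\le C(\|h\|_\infty+\eta_n\|h\|).
$$

So $\|P(u\,\Pi\partial_a\Phi)\|_*=O_P(\bar m_n^d)$. Together with Lemma 2 and $n\lambda\bar m_n^{2d}=o(\sigma^2)$, this proves (10).

*Step 3: a comparison point.* Let $\theta_\rho\in\mathcal F$ represent $f_\rho$. For $a\notin R_\rho$ we have $D_a\theta_\rho=0$ almost surely, and we put $v_a^0=0$. For $a\in R_\rho$ the norm $\|D_a\theta_\rho\|_n$ has a positive limit, and we put $v_a^0=D_a\theta_\rho/\|D_a\theta_\rho\|_n$. Define

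$$
g=t\,\Pi^\perp D^*G^{-1}v^0,\qquad\theta_0=\theta_\rho-g .
$$

Then $Dg=tv^0$. Since $t\to0$, the vector $v^0$ is a subgradient at $\theta_0$ with probability tending to one. Moreover,

$$
\lambda\|g\|^2=\lambda t^2\langle v^0,G^{-1}v^0\rangle_n\le2d\,\tau t .
$$

Using $\lambda t=\tau\sigma^2/n$, the residual in Lemma 1 is

$$
\xi=S^*(y-S\theta_\rho)-\lambda\theta_\rho-\tau\Pi D^*v^0+S^*Sg+\tau\Pi^\perp D^*\Big(\frac{\sigma^2}nG^{-1}-I\Big)v^0 .
$$

Each of the five terms has squared dual norm $o_P(\tau t)$.

1. The first has conditional expectation, given the inputs, at most $C\mathcal N_k(\lambda)/n$. The ratio to $\tau t$ is $C\nu\mathcal N_k(\lambda)/(\tau\sigma^2)\to0$.
2. The second is at most $\lambda\|\theta_\rho\|^2$, and $\lambda/(\tau t)=(n\lambda/\sigma^2)(\nu/\tau)\to0$.
3. The third is covered by (10) with $u=\partial_af_\rho$.
4. The fourth is at most $\eta_n^2\|g\|^2\le2d(\eta_n^2/\lambda)\tau t$.
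5. The fifth is at most $(\tau^2/\lambda)\|G\|\,o_P(1)$, by (8).

Lemma 1 and (9) now give

$$
\|v-v^0\|_n=o_P(1),\qquad\|\hat\theta-\theta_0\|_A^2=o_P(\tau t).\tag{11}
$$

*Step 4: selection and prediction.* If $a\notin R_\rho$, then (11) gives $\|v_a\|_n<1$, and hence $a\notin\hat R$, with probability tending to one.

If $a\in R_\rho$, then (10) and the bound on $G$ give $\|D_a^*v_a^0\|_*^2=O_P(t/\tau)$. By (11),

$$
\|D_a\hat\theta\|_n\ge\langle v_a^0,D_a\hat\theta\rangle_n=\|D_a\theta_\rho\|_n-t+o_P(t).
$$

The right side has a positive limit, so $a\in\hat R$ with probability tending to one.

For the risk we use [16, Lemma 3.6]. If $\|\Phi\|\le\kappa$, $T=P(\Phi\otimes\Phi)$ and $18\kappa^2(\log n)/n\le\mu\le\|T\|$, then $T+\mu\le2(S^*S+\mu)$ with probability at least $1-1/n$. Take the smallest such $\mu$, which eventually exceeds $\lambda$. By (11) and the bound on $g$, we have $\|\hat\theta-\theta_\rho\|_A^2=O_P(\tau t)$. Thus

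$$
\|\hat f-f_\rho\|_\rho^2=O_P\Big(\frac\mu\lambda\,\tau t\Big)=O_P\Big(\frac{\sigma^2\log n}{(n\nu)^2}\Big).\qquad∎
$$

We also need a bound on effective dimensions. If $k=k_1+k_2+k_3$ is a sum of kernels, $k_2$ has rank at most $m$, and $k_3(x,x)\le b$, then

$$
\mathcal N_k(\lambda)\le\mathcal N_{k_1}(\lambda)+m+b/\lambda .\tag{12}
$$

Indeed, $\operatorname{tr}K_i(K+\lambda)^{-1}\le\operatorname{tr}K_i(K_i+\lambda)^{-1}$ for each summand.

**Proof of Theorem 1.** By (4), $\nu/\tau\to0$, $n\lambda\to0$ and $\lambda\ge cn^{-2}$. Choose $L_j$ increasing so fast that $(\nu/\tau)J_n\to0$ and $n\lambda J_n^{3d}\to0$. For any weights with sum $\varepsilon$, (12) gives

$$
\mathcal N_k(\lambda)\le\mathcal N_{k_0}(\lambda)+2dJ_n+C .
$$

Let $I_n=\#\{j:L_j\le\delta_n^{-1/2}\}$, which tends to infinity. Let $\omega^0$ be a common modulus of continuity of the derivatives of the feature map of $k_0$. Then

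$$
\omega_n^2\le\omega^0(\delta_n)^2+4\pi^2\varepsilon\delta_n+4\sum_{I_n<j\le n^3}c_j .\tag{13}
$$

Hence the left side of (7) is at most $b_n+4\sum_{I_n<j\le n^3}c_j$, where $b_n\to0$ does not depend on the weights. Under the additional hypothesis of the theorem, we include $n\lambda\bar m_n^{3d}$ in $b_n$.

Choose integers $0=j_0<j_1<\cdots$ with nondecreasing gaps, so large that for every $l\ge1$,

$$
n^3\ge j_l\quad\Longrightarrow\quad I_n\ge j_{l-1}\ \text{ and }\ b_n\le l^{-2}.
$$

Set

$$
c_j=\frac{\varepsilon}{l(l+1)(j_l-j_{l-1})}\qquad(j_{l-1}<j\le j_l).
$$

These weights are nonincreasing and sum to $\varepsilon$. If $j_l\le n^3<j_{l+1}$, then

$$
\sigma_n^2\ge\frac\varepsilon{l+2},\qquad b_n+4\sum_{I_n<j\le n^3}c_j\le\frac{1+8\varepsilon}{l^2},
$$

because the last sum meets only blocks $l$ and $l+1$. Since $l\to\infty$ with $n$, Proposition 1 applies. ∎

**Proof of Remark 1.** Suppose the feature map of $k_0$ is $C^s$. Project it onto the span of its derivatives of order less than $s$ at the points of a grid of mesh $h$. The projection has rank $O(h^{-d})$, and Taylor's formula bounds the remainder by $O(h^s)$. By (12), optimizing over $h$ gives $\mathcal N_{k_0}(\lambda)=O(\lambda^{-d/(d+2s)})$.

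We may always take $s=1$. The last condition in (4) then holds for $\beta>(d+1)\alpha$. For a $C^\infty$ kernel, $s$ is arbitrary, and Jackson's theorem also gives $m_n=n^{o(1)}$. The stated ranges follow. ∎

**Proof of Example 1.** Here $L_j=j+2$ and $c_j=1/(L_j\log L_j\,(\log\log L_j)^2)$. Thus $\sigma_n^2\sim1/\log\log n$, while (13) gives $\omega_n^2=O((\log\log n)^{-2})$. Splitting the series at $j=\lambda^{-1/3}$ in (12) gives $\mathcal N_k(\lambda)=O(\lambda^{-1/3})$. Finally, $n\lambda=n^{-1/10}$ and $(\nu/\tau)\lambda^{-1/3}=n^{-1/3}$. So (7) holds. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 2.** Take $\mathcal F=\mathcal H$ and $\Pi=I$. Since $\lambda\to0$, we can let $\delta_n\to0$ slowly enough that $e_n\to0$. Lemma 3 gives

$$
\|D_a^*1\|_*^2=O_P(1)+o_P\big(1/(n\lambda)\big).\tag{14}
$$

Pass to a subsequence on which $n\nu(\tau+n^{-1/2})\ge c$ and $\sqrt n\,\tau$ converges in $[0,\infty]$. We show that $\mathbb P(d\notin\hat R)\to0$ along it.

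*Case 1: the limit is positive.* Then $\tau\ge cn^{-1/2}$ and $n\lambda\ge c$. Consider $\rho_s$ with

$$
s\,\|x^d\|_{\mathcal H}^2\,\sup_n\nu_n\le2(B-1).
$$

Put $g=sx^d$, $u=g-f_\rho=s\gamma_dz^d$ and $\Delta=\hat f-f_\rho$.

The constant vectors $v_b^0=\operatorname{sign}\gamma_b$ for $b<d$, with $v_d^0=0$, form a subgradient at $f_\rho$. By (14), $\|D^*v^0\|_*=O_P(1)$. Lemma 1, with $\xi=-\lambda f_\rho-\tau D^*v^0$, yields

$$
\|\Delta\|_A=O_P(\tau+\sqrt\lambda).
$$

Let $w=s\gamma_d^2(r^2-(z^d)^2)/10$, viewed as a function of $x$. Integration by parts in $z^d$ gives $P(u\Phi)=P(w\,\partial_d\Phi)$. By Lemma 2, the vector $Z=S^*u-D_d^*w$ therefore satisfies $\|Z\|_*=o_P((n\lambda)^{-1/2})$.

Pair (6) with $g-\hat f=u-\Delta$. Using $\langle v,Dg\rangle_n\le s$ and $\langle v,D\hat f\rangle_n\ge\langle v^0,D\hat f\rangle_n$, we get

$$
\begin{aligned}
\|\Delta\|_n^2-\langle\Delta,u\rangle_n&=\tau\langle v,Dg-D\hat f\rangle_n+\lambda\langle\hat f,g-\hat f\rangle\\
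&\le\tau s-\tau\big(sB+\langle D^*v^0,\Delta\rangle\big)+\lambda\|g\|^2/4 .
\end{aligned}
$$

If $d\notin\hat R$, then $D_d\Delta=0$, so $\langle\Delta,u\rangle_n=\langle\Delta,Z\rangle$. By the choice of $s$, this event implies

$$
\tau s(B-1)/2\le\|\Delta\|_A\big(\|Z\|_*+\tau\|D^*v^0\|_*\big).
$$

The right side is $o_P(\tau)+o_P(n^{-1/2})=o_P(\tau)$. Hence the event has probability tending to zero.

*Case 2: the limit is zero.* Then $\sqrt n\,\nu\ge c$. Put $\Gamma=\|D_d^*1\|_*^2$, which is positive because $x^d\in\mathcal H$. By (14),

$$
\lambda\Gamma=o_P(1),\qquad\sqrt n\,\tau\Gamma=o_P(1).\tag{15}
$$

Fix the inputs, and let $E\subseteq\mathbb R^n$ be the set of output vectors for which $d\notin\hat R$. It is closed, since $\hat f$ depends continuously on $y$ by Lemma 1. We show that $E$ is thin in the direction $Su$, where now $u=x^d$.

Suppose that $y$ and $y+\ell Su$ both lie in $E$, with solutions $f,f'$ and subgradients $v,v'$. Put $h=\ell u-(f'-f)$. Subtracting the two Euler equations gives

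$$
Ah=\tau D^*(v'-v)+\lambda\ell u .
$$

Pairing with $h$ and using monotonicity of subgradients, we obtain $\|h\|_A^2\le2\tau|\ell|+|\ell|\sqrt\lambda\,\|u\|\,\|h\|_A$. Therefore

$$
\|h\|_A^2\le4\tau|\ell|+\lambda\ell^2\|u\|^2 .
$$

On the other hand, $D_dh$ is the constant vector $\ell$, so $\ell^2=\langle D_d^*1,h\rangle^2\le\Gamma\|h\|_A^2$. Whenever $\lambda\Gamma\|u\|^2\le1/2$, it follows that $|\ell|\le8\tau\Gamma$. The translates $E+9j\tau\Gamma Su$, for $j=0,1,\dots$, are then disjoint.

Under $\rho_0$, the output vector is independent of the inputs. Its law $\mu$ is a product of copies of a $C^1$ density $q$ with finite Fisher information. For $b\in\mathbb R^n$, differentiating along the translation gives

$$
|\mu(E+b)-\mu(E)|\le\mathbb E\Big|\sum_ib_i(\log q)'(y_i)\Big|\le C|b|_2 .
$$

Since $|Su|_2\le\sqrt n$, disjointness of the first $m$ translates implies

$$
\mu(E)\le1/m+Cm\sqrt n\,\tau\Gamma .
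$$

By (15), and since $m$ is arbitrary, $\mu(E)\to0$ in probability. Averaging over the inputs finishes the proof. ∎

**Proof of Theorem 3.** Necessity in both parts follows from Theorem 2, since $\rho_0$ and $\rho_s$ are regular. Sufficiency in (a) follows from (b) with $\tau_n=n^{-1/2}$.

For sufficiency in (b), assume $n\lambda\to0$. Then $\nu/\tau=n\lambda/(n\tau^2)\le Cn\lambda$. Choose positive integers $q_n\to\infty$ with $n\lambda q_n^{3d}\to0$. Next choose $0<w_l\le1/l!$ such that

$$
\sum_{l\ge q_n}w_l(1+d)^l\le n^{-2}\qquad\text{for all }n .
$$

This is possible because each $l$ occurs in only finitely many of these sums.

The kernel $k_0(x,x')=\sum_{l\ge0}w_l(1+\langle x,x'\rangle)^l$ is smooth, and its RKHS contains all polynomials. For each $n$, it is the sum of a polynomial kernel of degree less than $q_n$ and a kernel with diagonal at most $n^{-2}$. Hence $m_n\le q_n$, and (12) gives $\mathcal N_{k_0}(\lambda)\le q_n^d+C$. All the hypotheses of Theorem 1 hold, including the one for type II. ∎
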